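\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\autovc}{\textsc{AutoVC}}

\title{Voice Style Transfer with an Autoencoder:\\ The Sharp Bottleneck and the Optimal Conversion Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theorem behind \autovc{} states that an autoencoder whose bottleneck exceeds the entropy of $T$ speech frames by $T^{2/3}$ can have vanishing loss and convert voices with KL error $o(T)$. We show that this statement needs a further hypothesis, and we replace it by sharp guarantees. For Markov speech with arbitrary content, suppose that ideal conversion is possible by some randomized method. Then a deterministic autoencoder attains error $O(\sqrt T)$ outside an event of vanishing probability, with the best possible worst-case constant. Its excess bottleneck is $(1+\epsilon)\sigma\sqrt{T\ln T}$, where $\sigma^2$ is the largest varentropy rate of a speaker. With $1-\epsilon$ in place of $1+\epsilon$, the loss of every autoencoder diverges. For positive autoregressive hidden Markov models, we give a necessary and sufficient condition for error $o(T)$, and under that condition we determine the optimal error up to an additive constant. The optimal error in this class is always $\Theta(T)$, $\Theta(\sqrt T)$ or $O(1)$.
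\end{abstract}

\section{Introduction}

A voice converter should keep what was said and change who appears to have said it. In probabilistic terms, its output should be distributed like the target speaker's own speech with the same content. \citet{qian2019} proposed \autovc{}, which approaches this task with a plain autoencoder. Their Theorem~1 states that, on utterances of $T$ frames, a bottleneck that exceeds the optimal coding length by $T^{2/3}$ admits an encoder and a decoder with vanishing loss and with KL divergence $o(T)$ from the ideal output.

That theorem leaves three problems. First, its hypotheses do not relate speech to content, and Section~\ref{sec:counter} shows that it fails without such a relation. Second, divergence $o(T)$ is a weak form of distribution matching, and no rate or lower bound is given. Third, the theorem does not identify the width at which the bottleneck becomes too narrow. When can a deterministic autoencoder match the target distribution, how closely, and with how many bits?

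This paper answers these questions with two theorems. The first keeps the Markov model and the arbitrary content of \autovc{}. It applies whenever ideal conversion is possible for some converter, however complex or random. It lowers the error from $o(T)$ to $O(\sqrt T)$ and the excess width from $T^{2/3}$ to order $\sqrt{T\ln T}$. The constant in the width is optimal for every model, and the constant in the error is optimal in the worst case.

The second theorem treats finite-state models of content and speech. It says exactly when sublinear error is possible, and then gives the optimal error to within $O(1)$. For target speakers that we call \emph{flexible}, the total error over the whole utterance stays bounded as $T$ grows. Like the \autovc{} theorem, these results concern the existence of an encoder and a decoder. They do not say that training finds them.

\section{Related Works}

The closest result is Theorem~1 of \citet{qian2019}, whose bottleneck argument was extended to several speech factors by \citet{qian2020}. \citet{svirsky2025} give conversion guarantees for autoencoders with an independence constraint. \citet{wang2025} prove approximate disentanglement for diffusion models, and obtain conversion guarantees from paired views or a subspace model. Their Example~1 shows that an informative code that is independent of style need not convert correctly, in the spirit of \citet{locatello2019}. That example exhibits one bad code, whereas our lower bounds hold for all codes. We know of no earlier work that determines the optimal width or error in the \autovc{} model.

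When there is no content to preserve, conversion becomes random number conversion \citep{han2003}. For i.i.d.\ sources, \citet{kumagai2017a,kumagai2017b} find its second-order rates under a fidelity criterion, including the case of limited storage, and \citet{yu2019} find its first-order behavior under R\'enyi divergences. \citet{hayashi2008} shows that normalized and unnormalized criteria behave differently at the entropy rate. In our problem a single map must convert a whole family of conditional laws, indexed by a content that the map does not observe.

Several of our tools are classical. Proposition~\ref{prop:ideal} is a version of the criterion of \citet{blackwell1953} for equivalent experiments. The random table and the Jensen step in Lemma~\ref{lem:table} come from channel resolvability \citep{han1993,hayashi2006}. Grouping sequences by probability is the information-spectrum method \citep{han2003}. The concentration and transportation bounds follow \citet{marton1996} and \citet{bobkov1999}.

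\section{Style Transfer Autoencoder}

Upper-case letters denote random variables, and $X(s:t)$ denotes frames $s$ to $t$ of a process. We write $\log$ for base $2$, $\ln$ for base $e$, $t^+=\max(t,0)$ and $\log^+t=(\log t)^+$. The positive constants $c,C$ may depend on the model and may change between occurrences. They never depend on $T$.

\subsection{Problem Formulation}

We use the generative model of \citet{qian2019}. A speaker $U$ is drawn from a finite set with positive probabilities $p_U(u)$, and a content $Z$ is drawn independently. Speaker $u$ then produces $X=X(1:T)$ with law $W_u(\cdot|Z)$. The frames lie in a finite subset $\mathcal A_u$ of a Euclidean space. For speaker $u$, let $Q_u$ be the law of $(Z,X)$, let $Q_u(\cdot|x)$ be the posterior of the content, and let $P_u$ be the law of $X$. Put
\[
\iota_u(x)=-\log P_u(x).
\]
Statements about $z$ are understood almost surely.

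A converter receives a source speaker $U_1$, an utterance $X_1$ with content $Z_1$, and a target $v$. It does not receive $Z_1$. It is \emph{ideal} if, for every $v$, its output given $Z_1=z$ has law $W_v(\cdot|z)$.

\subsection{The Autoencoder Framework}

Assumptions 1 and 2 of \citet{qian2019} say that the speaker embedding is a one-to-one function of the speaker. We therefore index the modules by the speaker. An autoencoder of width $n$ consists of deterministic encoders $E_u$ with values in $\{0,1\}^n$ and deterministic decoders $D_v$.

\paragraph{Conversion:} The converted speech is $\hat X=D_v(E_u(X))$, where $(Z,X)\sim Q_u$. Its error is
\begin{equation}
\Delta_{uv}=\E\,\KL\big(p_{\hat X}(\cdot|Z)\,\|\,W_v(\cdot|Z)\big),
\qquad \Delta_v=\sum_u p_U(u)\Delta_{uv}.
\end{equation}
The same definition applies to randomized converters. We do not divide by $T$.

The \autovc{} theorem mixes over the source speaker before taking the divergence. This lowers the mean error by $I(U_1;\hat X|Z_1)\le H(U)$. Its conclusion, read in mean over the content, is thus equivalent to $\Delta_v=o(T)$ for all $v$.

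\paragraph{Training:} With $\tilde X=D_U(E_U(X))$ and $\lambda\ge0$, the loss is that of \autovc{}:
\begin{equation}
L=\E\|\tilde X-X\|_2^2+\lambda\,\E\|E_U(\tilde X)-E_U(X)\|_1 .
\end{equation}

Rare reconstruction failures can make a KL divergence infinite. For instance, if $X=Z$, then $\Delta_{vv}$ is finite only when every utterance is reconstructed exactly. Let $G$ be the event that the source utterance is reconstructed exactly, and define
\[
\Delta^\circ_{uv}=\E\big[\KL\big(p_{\hat X}(\cdot|Z,G)\,\|\,W_v(\cdot|Z)\big)\,\big|\,G\big],
\qquad \Delta_v^\circ=\sum_u p_U(u)\Delta^\circ_{uv}.
\]
This conditioning will be unnecessary when the model has a \emph{noise floor}, meaning that $W_v(y|z)\ge2^{-CT}$ whenever $P_v(y)>0$.

\subsection{When does it work, and how well?}

We state the guarantees first and then explain the ideas. All proofs are in the appendix.

\begin{theorem}\label{thm:general}
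Let the content be arbitrary, and make the following assumptions.

1. Each $P_u$ is a stationary ergodic Markov process of order $\tau$, and all speakers have the same entropy rate $h$.

2. There are maps $m_u$ and a number $\kappa\ge1$, which may depend on $T$, such that $m_u(X)$ has the same law $\rho$ under every $P_u$, and
\begin{equation}\label{eq:common}
\frac{W_u(x|z)}{P_u(x)}\le\kappa\,\frac{W_v(y|z)}{P_v(y)}
\quad\text{whenever } m_u(x)=m_v(y),\ P_u(x)P_v(y)>0 .
\end{equation}

Put $\sigma_u^2=\lim_T T^{-1}\mathrm{Var}_{P_u}\iota_u(X)$ and $\sigma=\max_u\sigma_u$. Suppose $\sigma>0$, and fix $\epsilon\in(0,1)$.

(a) For $n=\lceil Th+(1+\epsilon)\sigma\sqrt{T\ln T}\rceil$ there are autoencoders with $L\to0$ and $\Pr(G)=1-o(T^{-1/2})$ such that, for every $v$,
\begin{equation}\label{eq:main}
\Delta_v^\circ\le\sqrt{\frac{T}{2\pi}}\sum_{u\ne v}p_U(u)(\sigma_u+\sigma_v)+4\log\kappa+o(\sqrt T).
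\end{equation}
If the model has a noise floor, the same bound holds for $\Delta_v$.

(b) If $n\le Th+(1-\epsilon)\sigma\sqrt{T\ln T}$, then $L\to\infty$ for every sequence of autoencoders.

(c) There is a two-speaker model with $\kappa=1$ and a noise floor in which, for every autoencoder of any width, $\Delta_v$ is at least the first term of \eqref{eq:main} minus $o(\sqrt T)$.

If instead $\sigma=0$, a width $n=Th+O(1)$ allows $L=0$ and $\Delta_v\le3\log\kappa+O(1)$.
\end{theorem}

Assumption 1 follows from the hypotheses of \citet{qian2019}, and their optimal coding length is $Th+O(1)$. Assumption 2 is the added hypothesis. Any $\log\kappa=o(T)$ gives sublinear error, and the case $\kappa=1$ already covers every model in which the goal of conversion can be met.

\begin{proposition}\label{prop:ideal}
An ideal converter, possibly randomized, exists if and only if assumption 2 holds with $\kappa=1$.
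\end{proposition}

We next determine the optimal error model by model. In a \emph{finite-state model}, $(Z(t),X(t))$ is a stationary process on a finite alphabet. Given the past of both coordinates, $Z(t)$ is drawn from $p(\cdot|Z(t-1))$, and then $X(t)$ is drawn from
\[
w_u(\cdot\,|\,X(t-\tau:t-1),Z(t)).
\]
Here $\tau\ge1$, the kernel $p$ is positive, and $w_u$ is positive on $\mathcal A_u$. These are the positive autoregressive hidden Markov models, and they have a noise floor. When the content is i.i.d., the speech is Markov of order $\tau$.

The \emph{evidence} $M(t)$ is the probability vector on the content alphabet that is proportional to
\[
a\longmapsto w_u(X(t)\,|\,X(t-\tau:t-1),a).
\]
In these models $m_u(x)$ always denotes the sequence $M(\tau+1:T)$ computed from $x$. We call the speakers \emph{matched} if the entropy rate $h$ of $X$ and the law of the process $M$ are the same for all of them.

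For two utterances of equal length, the \emph{gain} from replacing $y$ by $y'$ is
\begin{equation}
g_v(y,y')=\E_{Z\sim Q_v(\cdot|y)}\log\frac{W_v(y'|Z)}{W_v(y|Z)} .
\end{equation}
Speaker $v$ is \emph{rigid} if the gain is bounded above over all lengths and all pairs, and \emph{flexible} otherwise. For matched speakers, put
\begin{equation}\label{eq:R}
s_{uv}(x)=\max_{y:\,m_v(y)=m_u(x)}\iota_v(y)-\iota_u(x),
\qquad
R_{uv}=\begin{cases}\E_{P_u}\,s_{uv}(X)^+ & v\text{ rigid},\\ 0& v\text{ flexible}.\end{cases}
\end{equation}

\begin{theorem}\label{thm:finite}
Consider any finite-state model.

(a) If the speakers are not matched, then for large $T$ every autoencoder, of any width and any loss, has $\max_v\Delta_v\ge cT$. If two evidence processes differ in law, this holds for all randomized converters as well.

(b) If the speakers are matched, there are autoencoders with $n=Th+O(\sqrt{T\ln T})$ and $L\to0$ such that
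\[
\Delta_{uv}\le R_{uv}+C\quad\text{for all }u,v .
\]
Every autoencoder, of any width and any loss, has $\Delta_{uv}\ge R_{uv}-C$ for all $u,v$. Each $R_{uv}$ is either $O(1)$ or $\Theta(\sqrt T)$.
\end{theorem}

Any decoder with values in $\mathcal A_v^T$ has error $O(T)$, so the order in (a) is exact. In this class, the \autovc{} conclusion holds if and only if the speakers are matched.

The intuition is as follows. A randomized converter can keep the evidence of $X$ and sample a target utterance $Y$ with that evidence. A deterministic converter must take its randomness from $X$, and it cannot split the probability of one utterance among several outputs. If $X$ is $2^S$ times as likely as $Y$, it pays about $S^+$ bits. Equal entropy rates keep the mean of $S$ bounded, but $S$ can fluctuate on the scale $\sqrt T$. This explains \eqref{eq:main}.

A flexible target offers a way to avoid the payment. The decoder can raise the likelihood of its output by making a favorable local edit at a random fraction $\theta$ of the positions. The log-likelihood gain has order $\theta T$, while the edits cost only order $\theta^2T$ in divergence. Taking $\theta$ of order $S^+/T$ cancels the payment at a cost of order $S^2/T$, which has bounded mean. For a rigid target, no change of output helps by more than a constant.

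\section{Architecture}\label{sec:arch}

Both theorems use the following construction, which requires only assumption 2.

\subsection{The Content Encoder}

An utterance $x$ with $P_u(x)>0$ receives the label
\[
e_u(x)=(m,\ell,r),\qquad m=m_u(x),\quad \ell=\lceil\iota_u(x)\rceil,
\]
where $r\ge1$ is the lexicographic rank of $x$ among the utterances of $u$ with the same $m$ and $\ell$. The map $e_u$ is injective. Each of those utterances has probability at least $2^{-\ell}$, so $r\le2^\ell\rho(m)$.

The number of triples with $0\le\ell\le n-1$ and $1\le r\le2^\ell\rho(m)$ is at most $\sum_{\ell<n}2^\ell<2^n$. We identify them with $n$-bit strings, in the same way for all speakers. Put
\[
A_u=\{x:\iota_u(x)\le n-1\}.
\]
The encoder is $E_u=e_u\circ\Pi_u$, where $\Pi_u$ maps all utterances into $A_u$ and fixes $A_u$ pointwise. The proofs specify $\Pi_u$.

\subsection{The Decoder}

If a triple equals $e_v(y)$ for some $y$, the decoder $D_v$ returns $y$. Otherwise it returns the entry $\Psi_v(m,\ell,r)$ of a table. The entries are drawn once, independently, from laws $K_v(\cdot|m,\ell)$ on the support of $P_v$, and are then fixed. For the analysis we define $D_v$ in this way for all $\ell\ge0$. The \emph{plain} choice is
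\[
K_v(\cdot|m,\ell)=P_v(\cdot\,|\,m_v=m).
\]

For every table, $D_u(E_u(x))=\Pi_u(x)$. Hence $G=\{X\in A_u\}$, the second term of $L$ is zero, and the first term is at most $C$ times the expected number of frames changed by $\Pi_U$. The code contains no speaker label, and the law of the table does not depend on the source speaker.

\subsection{The Editor for Flexible Targets}\label{sec:editor}

In a finite-state model, Lemma~\ref{lem:facts}(i) gives a constant $C_0$ with the following property. Overwriting a stretch $y$ of an utterance by $y'$ raises $\log W_v(\cdot|z)$ by at least
\[
\log\frac{W_v(y'|z')}{W_v(y|z')}-C_0,
\]
where $z'$ is the content on that stretch. For a flexible $v$, fix words $y_0,y_1$ of a common length $b$ with $g_v(y_0,y_1)>C_0$, and put
\[
\gamma=\frac{P_v(y_0)\,(g_v(y_0,y_1)-C_0)}{4(b+\tau)},\qquad
\theta_j=\min\Big\{1,\frac{2j}{\gamma\sqrt T}\Big\}.
\]
Lay out $\lfloor T/(b+\tau)\rfloor$ blocks of $b$ frames, each preceded by a gap of $\tau$ frames. The \emph{edited} choice of $K_v(\cdot|m,\ell)$ is the law of the word $Y'$ produced as follows.
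\begin{enumerate}
\item Draw $Y$ from $P_v(\cdot|m_v=m)$, and set $J=1+\lfloor(\iota_v(Y)-\ell+1)^+/\sqrt T\rfloor$.
\item Mark each block independently with probability $\theta_J$.
\item On each marked block where $Y$ reads $y_0$, write $y_1$ instead.
\end{enumerate}

\section{Examples}

\subsection{Configurations}

In all three examples the content consists of independent fair bits. There are two speakers, $\mathsf a$ and $\mathsf b$, who act on each bit independently. We give them disjoint alphabets, so that every utterance identifies its speaker. By Bayes' rule, the gain is a sum over frames of terms
\begin{equation}\label{eq:letter}
\log\frac{P_v(y'(t))}{P_v(y(t))}-\KL\big(Q_v(\cdot|y(t))\,\|\,Q_v(\cdot|y'(t))\big).
\end{equation}
So $v$ is rigid exactly when \eqref{eq:letter} is nonpositive for all pairs of letters.

\subsection{Linear Error: A Counterexample to the Original Statement}\label{sec:counter}

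Speaker $\mathsf a$ flips each content bit with probability $1/4$, and speaker $\mathsf b$ does so with probability $1/3$. Each produces i.i.d.\ uniform binary speech, so all hypotheses of Theorem~1 of \citet{qian2019} hold. The evidence laws differ, and Theorem~\ref{thm:finite}(a) gives $\max_v\Delta_v\ge cT$.

Since the channels are positive, the divergence in that theorem is either infinite for all $z$ or at most $CT$ for all $z$. Its conclusion therefore fails in probability over the content, as well as in mean. The gap in the original proof is the step from $I(C_1;U_1)=o(T)$, for the code $C_1$, to a statement about the law of $C_1$ conditional on the content.

\subsection{Square-Root Error: The Worst Case}\label{sec:tight}

Let $B(t)$ be the content bit flipped with probability $1/5$. Both speakers emit $B(t)$. Speaker $\mathsf a$ attaches a fair bit when $B(t)=1$, and speaker $\mathsf b$ attaches one when $B(t)=0$. Each has letter probabilities $(\frac12,\frac14,\frac14)$, so $h=3/2$ and $\sigma_{\mathsf a}=\sigma_{\mathsf b}=1/2$. The speakers are matched, and the statistic $B(1:T)$ satisfies assumption 2 with $\kappa=1$.

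The term \eqref{eq:letter} is $0$ for letters with the same $B$, and at most $1-6/5$ otherwise. So both speakers are rigid. Up to $O(1)$, both $s_{\mathsf{ab}}$ and $s_{\mathsf{ba}}$ are simple random walks $\pm\sum_t(1-2B(t))$. By Theorem~\ref{thm:finite}(b), the optimal error in each direction is $(1+o(1))\sqrt{T/2\pi}$. This matches \eqref{eq:main}.

\subsection{Bounded Error in One Direction}

Both speakers now emit $B(t)$ together with an independent noise symbol. The noise has law $(\frac14,\frac14,\frac14,\frac14)$ for $\mathsf a$ and $(\frac12,\frac18,\frac18,\frac18,\frac18)$ for $\mathsf b$, the equal-entropy pair of \citet{meshalkin1959}. The speakers are matched with $h=3$. By \eqref{eq:letter}, $\mathsf a$ is rigid and $\mathsf b$ is flexible. Since $s_{\mathsf{ba}}=3T-\iota_{\mathsf b}$ is a simple random walk, the optimal errors are
\[
\Delta_{\mathsf{ba}}=(1+o(1))\sqrt{T/2\pi},\qquad \Delta_{\mathsf{ab}}=O(1).
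\]

The second bound cannot be improved to $o(1)$. Speech converted from $\mathsf a$ takes at most $2^{3T}$ values. Any set of that size has $P_{\mathsf b}$-probability at most
\[
P_{\mathsf b}[\iota_{\mathsf b}\le3T+T^{1/4}]+2^{-T^{1/4}}=\tfrac12+o(1).
\]
By data processing, $\Delta_{\mathsf{ab}}\ge1-o(1)$.

\section{Conclusion}

For Markov speakers of equal entropy rate, a deterministic autoencoder comes within $O(\sqrt T)$ of ideal conversion, outside a rare event, whenever ideal conversion is possible. It needs no more width, to second order, than reconstruction alone. For finite-state models, the evidence process and the entropy rate decide whether sublinear error is possible, and \eqref{eq:R} then gives the optimal error up to a constant.

Our construction uses the laws of the speakers and tables of exponential size. The loss also does not single it out, since permuting the code separately for each speaker preserves $L$ and changes the conversion. Efficient learning of such autoencoders remains open, as does a necessary and sufficient condition beyond finite-state models.

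\section*{Appendix: Proving Theorems~\ref{thm:general} and~\ref{thm:finite}}

We begin with three lemmas about the construction. Throughout we use the inequality
\begin{equation}\label{eq:plus}
\KL(P\|Q)\le\E_P\log^+\frac{dP}{dQ}\le\KL(P\|Q)+1,
\end{equation}
which follows from $t\log(1/t)\le1$ on $[0,1]$.

\subsection*{A. Lemmas on the Construction}

\begin{lemma}\label{lem:plain}
Under assumption 2, draw $(Z,X)\sim Q_u$ and then $Y\sim P_v(\cdot|m_v=m_u(X))$. Put $S=\iota_v(Y)-\iota_u(X)$. Then $Y\sim P_v$, the law of $(Z,Y)$ is at most $\kappa Q_v$, and
\begin{equation}\label{eq:S}
\log\frac{W_u(X|Z)}{W_v(Y|Z)}\le S+\log\kappa .
\end{equation}
\end{lemma}

\begin{proof}
The first claim holds because $\rho$ is common to the speakers, and \eqref{eq:S} restates \eqref{eq:common}. With $m=m_v(y)$, inequality \eqref{eq:common} also gives
\[
\Pr(Y=y|z)=\sum_{x:\,m_u(x)=m}W_u(x|z)\frac{P_v(y)}{\rho(m)}
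\le\kappa W_v(y|z)\sum_{x:\,m_u(x)=m}\frac{P_u(x)}{\rho(m)}=\kappa W_v(y|z).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ideal}]
If $\kappa=1$, the law of $(Z,Y)$ in Lemma~\ref{lem:plain} is at most $Q_v$, so it equals $Q_v$. This is an ideal converter.

Conversely, let $Y_v$ be the output of an ideal converter. Let $I_v<\infty$ be the mutual information between content and speech under $Q_v$. Data processing gives
\[
I_v=I(Z_1;Y_v)\le I(Z_1;U_1,X_1)=\sum_up_U(u)I_u .
\]
Averaging over $v$ shows that equality holds for every $v$. Thus $I(Z_1;U_1,X_1|Y_v)=0$, and also $I(Z_1;Y_v|U_1,X_1)=0$. It follows that $Q_v(\cdot|Y_v)=Q_{U_1}(\cdot|X_1)$ almost surely. The law of the right side does not depend on $v$. So the maps $m_v(y)=Q_v(\cdot|y)$ satisfy assumption 2 with $\kappa=1$.
\end{proof}

Fix $u,v$ and a table. Let $f=D_v\circ e_u$ be the conversion map without $\Pi_u$, let $q(\cdot|z)$ be the law of $f(X)$ given $Z=z$, and put
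\[
\Lambda_{uv}=\E\log^+\frac{q(f(X)|Z)}{W_v(f(X)|Z)} .
\]
When $u=v$ the map $f$ is the identity, so $\Lambda_{vv}=0$.

\begin{lemma}\label{lem:table}
Draw $(Z,X)\sim Q_u$ and then $Y'\sim K_v(\cdot|m_u(X),\lceil\iota_u(X)\rceil)$. Let $\bar q(\cdot|z)$ be the law of $Y'$ given $Z=z$. On average over the table,
\begin{equation}\label{eq:table}
\E_\Psi\Lambda_{uv}\le\log(12\kappa)+\E\log^+\frac{\bar q(Y'|Z)}{W_v(Y'|Z)}+\E\log^+\frac{W_u(X|Z)}{W_v(Y'|Z)} .
\end{equation}
In particular, the plain table satisfies
\begin{equation}\label{eq:plain}
\E_\Psi\Lambda_{uv}\le\E S^++\log(12\kappa^3).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that the right side of \eqref{eq:table} is finite. Write $q=q_1+q_2$, where $q_1$ comes from those $x$ whose label is also a label of $v$. On these utterances $f$ is injective and preserves $m$ and $\ell$. Hence $P_u(x)\le2P_v(f(x))$, and \eqref{eq:common} gives $q_1\le2\kappa W_v$. The other part satisfies
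\[
q_2(y|z)\le q_\Psi(y|z):=\sum_xW_u(x|z)\,\mathbf 1[\Psi_v(e_u(x))=y].
\]

The function $\phi(t)=t\log^+t$ is nondecreasing and convex. Therefore
\[
\phi(s+t)\le\tfrac12\phi(2s)+\tfrac12\phi(2t)\le\phi(s)+\phi(t)+s+t,
\]
and so
\[
\Lambda_{uv}=\E_{Q_v}\phi(q/W_v)\le1+\log(2\kappa)+\E_{Q_v}\phi(q_\Psi/W_v).
\]
Realize $Y'$ as $\Psi_v(e_u(X))$, with the table independent of $(Z,X)$. The mean of the last term is then $\E\log^+[q_\Psi(Y'|Z)/W_v(Y'|Z)]$. Different utterances use independent entries, so
\[
\E[q_\Psi(Y'|Z)\mid Z,X,Y']\le W_u(X|Z)+\bar q(Y'|Z).
\]
Apply $\log^+t\le\log(1+t)$, then Jensen's inequality, and then $\log(1+s+t)\le\log3+\log^+s+\log^+t$. This proves \eqref{eq:table}. Lemma~\ref{lem:plain} gives \eqref{eq:plain}.
\end{proof}

\begin{lemma}\label{lem:clip}
Let $\alpha=P_u(A_u)>0$. Then $\Delta_{uv}^\circ\le\Lambda_{uv}/\alpha+\log(1/\alpha)$. With a noise floor, $\Delta_{uv}\le\Lambda_{uv}+1+CT(1-\alpha)$.
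\end{lemma}

\begin{proof}
On $G$ the output is $f(X)$, so $p_{\hat X}(y|z,G)\le q(y|z)/\Pr(G|z)$. Jensen's inequality gives $\E[-\log\Pr(G|Z)\mid G]\le\log(1/\alpha)$, which proves the first bound. With a noise floor, every law on the support of $P_v$ has divergence at most $CT$ from $W_v(\cdot|z)$. Convexity then gives $\Delta_{uv}\le\alpha\Delta_{uv}^\circ+CT(1-\alpha)$.
\end{proof}

\subsection*{B. Proof of Theorem~\ref{thm:general}}

We use three standard facts about finite ergodic Markov sources. If $\sigma_u=0$, then $\iota_u=Th+O(1)$ uniformly on the support. The variable $(\iota_u(X)-Th)/\sqrt T$ converges to $N(0,\sigma_u^2)$ in law and has bounded second moment. See \citet{kv2014} for these two facts. Finally, if $\sigma_u>0$, $a_T\to\infty$ and $a_T=o(\sqrt T)$, then
\begin{equation}\label{eq:mdp}
\ln P_u\big[\iota_u\ge Th+a_T\sqrt T\big]=-(1+o(1))\frac{a_T^2}{2\sigma_u^2}.
\end{equation}
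Indeed, Perron--Frobenius theory gives $\ln\E e^{t(\iota_u-Th)}=T(\sigma_u^2t^2/2+O(|t|^3))+O(1)$ uniformly near $t=0$, and the G\"artner--Ellis theorem applies \citep[Sections 2.3 and 3.1]{dembo1998}.

\paragraph{Part (a): the loss.} If $\sigma_u=0$, then $A_u$ is the whole support for large $T$. Suppose $\sigma_u>0$. By \eqref{eq:mdp},
\begin{equation}\label{eq:overflow}
1-P_u(A_u)\le T^{-(1+\epsilon)^2/2+o(1)}.
\end{equation}

Consider the transition graph on the $\tau$-tuples of positive probability. Give each edge the cost $-\log$ of its transition probability. The stationary edge frequencies have mean cost $h$. They form a circulation that is positive on every edge, so they are a combination of all the simple cycles with positive weights. If no simple cycle had mean cost below $h$, all would have mean cost $h$. Then $\iota_u-Th$ would be bounded, contrary to $\sigma_u>0$. So some cycle has mean cost $h-\eta$ with $\eta>0$.

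Put $k=\lceil\sqrt T\ln T\rceil$. For $x\notin A_u$, replace the last $k$ frames by a shortest path to this cycle, followed by turns around it. Let $\Pi_u(x)$ be the result if it lies in $A_u$, and a fixed element of $A_u$ otherwise. The result has information at most $\iota_u(x(1:T-k))+(h-\eta)k+C$. The second case therefore requires
\[
\iota_u(x(1:T-k))\ge(T-k)h+\eta k-C,
\]
which has probability at most $e^{-c(\ln T)^2}$ by \eqref{eq:mdp}. Hence
\[
L\le Ck\,T^{-(1+\epsilon)^2/2+o(1)}+CTe^{-c(\ln T)^2}\longrightarrow0 .
\]

\paragraph{Part (a): the conversion error.} Use the plain table. By the central limit theorem and uniform integrability,
\[
\E S^+\le\E(\iota_v(Y)-Th)^++\E(Th-\iota_u(X))^+=(\sigma_u+\sigma_v)\sqrt{T/2\pi}+o(\sqrt T).
\]
For each $v$, fix a table for which $\sum_{u\ne v}p_U(u)\Lambda_{uv}$ is at most its mean. Now \eqref{eq:plain}, \eqref{eq:overflow} and Lemma~\ref{lem:clip} give both forms of \eqref{eq:main}.

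If $\sigma=0$, take $n=Th+O(1)$ so large that each $A_u$ is the whole support. Then $L=0$, $\Delta_{uv}\le\Lambda_{uv}$ and $S=O(1)$. So \eqref{eq:plain} proves the last claim of the theorem.

\paragraph{Part (b).} Choose $u$ with $\sigma_u=\sigma$. Round each frame of each output of $D_u$ to a nearest letter of $\mathcal A_u$. A frame that is wrong after rounding had squared error at least $c$ before rounding.

Put $d=\lfloor\sqrt T/\ln T\rfloor$. Let $\mathcal B$ be the set of words within Hamming distance $d$ of a rounded output. Then
\[
|\mathcal B|\le2^n(1+T|\mathcal A_u|)^d=2^{n+O(\sqrt T)}.
\]
By \eqref{eq:mdp}, the event $\iota_u\ge Th+(1-\epsilon/2)\sigma\sqrt{T\ln T}$ has probability $T^{-(1-\epsilon/2)^2/2+o(1)}$. Its intersection with $\mathcal B$ has probability at most $2^{-(\epsilon/2)\sigma\sqrt{T\ln T}+O(\sqrt T)}$, which is negligible in comparison. Thus
\[
L\ge c\,d\,P_u(\mathcal B^c)\ge T^{1/2-(1-\epsilon/2)^2/2+o(1)}\longrightarrow\infty .
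\]

\paragraph{Part (c).} This is the example of Section~\ref{sec:tight}. It uses Theorem~\ref{thm:finite}, whose proof does not use Theorem~\ref{thm:general}. \qed

\subsection*{C. Lemmas on Finite-State Models}

A function $F$ on words is \emph{almost additive} if $|F(ww')-F(w)-F(w')|\le C$ for all words $w,w'$. It has \emph{bounded differences} if changing one frame changes it by at most $C$. An almost additive function on a finite alphabet has bounded differences and is $O(T)$. Under a stationary law its mean is a constant times $T$, up to $O(1)$.

\begin{lemma}\label{lem:facts}
In a finite-state model the following hold.

(i) The functions $\log Q_u(z,x)$, $\log P_u(x)$ and $\log W_u(x|z)$ are almost additive.

(ii) The futures of $(Z,X)$ from any two pasts can be coupled to agree after a time with a uniformly geometric tail. If $F$ has bounded differences, then for all real $t$ and all laws $P$,
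\begin{equation}\label{eq:conc}
\E_{Q_u}e^{t(F-\E_{Q_u}F)}\le e^{Ct^2T},\qquad
|\E_PF-\E_{Q_u}F|\le C\sqrt{T\,\KL(P\|Q_u)} .
\end{equation}

(iii) Suppose $m_u(x)=m_v(y)$. Then \eqref{eq:common} holds with $\kappa=C$. For any $F(z)$ with bounded differences, the means of $F$ under $Q_u(\cdot|x)$ and $Q_v(\cdot|y)$ differ by at most $C$.

(iv) If $m_u(x)$ and $m_v(y)$ differ at $d$ times, then $\KL(Q_u(\cdot|x)\|Q_v(\cdot|y))\ge cd$.
\end{lemma}

\begin{proof}
(i) In the chain rule, conditioning on an earlier word changes only the first $\tau$ factors of the next word, and each factor lies in $[c,1]$. So $Q_u$ is multiplicative up to a bounded factor. Summing over $z$ or over $x$ gives the same property for both marginals, and hence for $W_u$.

(ii) Run the two futures independently until they agree on $\tau$ consecutive frames, and together afterwards. Each stretch of $\tau$ frames succeeds with conditional probability at least $c$. It follows that the Doob martingale of $F$ has bounded increments. Hoeffding's lemma gives the first inequality. For the second, optimize over $t$ in the Donsker--Varadhan bound
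\[
t(\E_PF-\E_{Q_u}F)\le(\ln2)\KL(P\|Q_u)+Ct^2T.
\]

(iii) With $M(t)$ computed from $x$, the posterior is
\begin{equation}\label{eq:post}
Q_u(z|x)\ \propto\ p_Z(z)\;Q_u\big(x(1:\tau)\,\big|\,z(1:\tau)\big)\prod_{t>\tau}M(t)_{z(t)} .
\end{equation}
The middle factor lies in $[c,1]$, which gives \eqref{eq:common}. After time $\tau$, both posteriors follow the same inhomogeneous Markov chain. Its transition probabilities are at least $c$, because changing one coordinate changes \eqref{eq:post} by a bounded factor. As in (ii), the posteriors can be coupled with expected Hamming distance at most $C$.

(iv) Choose at least $d/2$ times of disagreement with the same parity, and condition on the content at all other times. By \eqref{eq:post}, the chosen coordinates are then independent under both posteriors. The law at time $t$ is proportional to
\[
a\longmapsto p(a|z(t-1))\,p(z(t+1)|a)\,M(t)_a,
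\]
with the middle factor omitted at $t=T$. Different evidence vectors give different laws. Only finitely many pairs of laws can occur, so each chosen time contributes divergence at least $c$. The chain rule for divergence finishes the proof.
\end{proof}

The first inequality in \eqref{eq:conc} gives variance $O(T)$, fourth central moment $O(T^2)$ and sub-Gaussian tails. In the next two lemmas the speakers are matched. Assumption 2 then holds with constant $\kappa$, by Lemma~\ref{lem:facts}(iii). Each $\iota_u$ has mean $Th+O(1)$ and variance $O(T)$. So the variable $S$ of Lemma~\ref{lem:plain} satisfies
\begin{equation}\label{eq:Smom}
\E S=O(1),\qquad \E S^2=O(T).
\end{equation}

\begin{lemma}\label{lem:flex}
If $v$ is flexible, the edited table satisfies $\E_\Psi\Lambda_{uv}\le C$ for every $u$.
\end{lemma}

\begin{proof}
Take $T\ge b+\tau$. Generate $(Z,X,Y)$ as in Lemma~\ref{lem:plain}, and then $J$ and $Y'$ as in Section~\ref{sec:editor}, with $\ell=\lceil\iota_u(X)\rceil$. Since $S<\iota_v(Y)-\ell+1\le S+1$, we have
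\[
S\le J\sqrt T,\qquad \E J^2\le C .
\]
Also $H(J)\le C$, as $J$ is a positive integer of bounded mean. We bound the two expectations in \eqref{eq:table}.

\emph{The cost of editing.} Let $Q^{(j)}$ be the law obtained from $Q_v$ by editing at the fixed rate $\theta_j$. Condition on the content and on the frames outside the blocks. Editing changes neither. The gaps have length $\tau$, so the blocks are now independent under $Q_v$, and each block value has probability at least $c$.

Editing changes a block law $\nu$ to $\nu'=(1-\theta_j)\nu+\theta_j\tilde\nu$ for some law $\tilde\nu$. Hence
\[
\sum\frac{\nu'^2}{\nu}=1+\theta_j^2\sum\frac{(\tilde\nu-\nu)^2}{\nu}\le1+C\theta_j^2 .
\]
Multiplying over the blocks and averaging over the conditioning gives
\[
\sum_{z,y}\frac{Q^{(j)}(z,y)^2}{Q_v(z,y)}\le(1+C\theta_j^2)^T\le2^{Cj^2}.
\]

Let $p_j=\Pr(J=j)$, and let $\mu_j$ be the law of $(Z,Y')$ given $J=j$. By Lemma~\ref{lem:plain}, the law of $(Z,Y)$ restricted to $\{J=j\}$ is at most $\kappa Q_v$. Editing both measures at rate $\theta_j$ gives $p_j\mu_j\le\kappa Q^{(j)}$. By convexity and Jensen's inequality,
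\[
\KL\Big(\sum_jp_j\mu_j\,\Big\|\,Q_v\Big)\le\sum_jp_j\log\sum_{z,y}\frac{\mu_j(z,y)^2}{Q_v(z,y)}
\le2\log\kappa+2H(J)+C\,\E J^2\le C .
\]
By \eqref{eq:plus}, the first expectation in \eqref{eq:table} is bounded.

\emph{The benefit of editing.} Let $Z^i,Y^i$ be the restrictions of $Z,Y$ to block $i$, and let $\chi_i$ indicate that the block is marked. Put
\[
\xi_i=\mathbf 1[Y^i=y_0]\Big(\log\frac{W_v(y_1|Z^i)}{W_v(y_0|Z^i)}-C_0\Big),
\qquad \Gamma=\sum_i\xi_i,\qquad V=\sum_i\chi_i\xi_i .
\]
Then $|\xi_i|\le C$. Make the edits one at a time. The definition of $C_0$ and \eqref{eq:S} give
\begin{equation}\label{eq:benefit}
\log\frac{W_u(X|Z)}{W_v(Y'|Z)}\le\log\kappa+J\sqrt T-V .
\end{equation}

By stationarity and the choice of $\gamma$, we have $\E_{Q_v}\Gamma\ge2\gamma T$. The function $\Gamma$ has bounded differences. Chebyshev's inequality and Lemma~\ref{lem:plain} therefore give $\Pr(\Gamma<\gamma T)\le C/T$. Also $\Pr(2J>\gamma\sqrt T)\le C/T$. The left side of \eqref{eq:benefit} is always at most $CT$, so these two events contribute $O(1)$.

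Outside these events, condition on $(Z,X,Y)$. Then $V$ has mean $\bar V=\theta_J\Gamma\ge2J\sqrt T$ and variance at most $C\theta_JT\le CJ\sqrt T$. Since $(t-a)^+\le t^2/(4a)$ for $a>0$,
\[
(J\sqrt T-V)^+\le(\bar V-V-J\sqrt T)^+\le\frac{(\bar V-V)^2}{4J\sqrt T}.
\]
The right side has conditional mean at most $C$. So the second expectation in \eqref{eq:table} is bounded too.
\end{proof}

\begin{lemma}\label{lem:rigid}
If $v$ is rigid, every deterministic converter has $\Delta_{uv}\ge R_{uv}-C$. Moreover, $R_{uv}$ is $O(1)$ or $\Theta(\sqrt T)$.
\end{lemma}

\begin{proof}
Write $s=s_{uv}$. Let $f$ be any conversion map, and let $q(\cdot|z)$ be its output law. We may assume that $f$ takes values in $\mathcal A_v^T$, since otherwise the error is infinite. Determinism gives $q(f(x)|z)\ge W_u(x|z)$. By \eqref{eq:plus} and Jensen's inequality,
\begin{equation}\label{eq:lower}
\Delta_{uv}+1\ge\E\log^+\frac{W_u(X|Z)}{W_v(f(X)|Z)}
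\ge\E\Big(\E\Big[\log\frac{W_u(X|Z)}{W_v(f(X)|Z)}\,\Big|\,X\Big]\Big)^+ .
\end{equation}
Fix $x$, and let $y$ attain the maximum in \eqref{eq:R}. Inequality \eqref{eq:common}, with the speakers exchanged, gives
\[
\log\frac{W_u(x|z)}{W_v(f(x)|z)}\ge s(x)-\log\kappa-\log\frac{W_v(f(x)|z)}{W_v(y|z)} .
\]
The last logarithm has bounded differences in $z$. By Lemma~\ref{lem:facts}(iii), its mean under $Q_u(\cdot|x)$ is at most $g_v(y,f(x))+C$, which is bounded by rigidity. The inner expectation in \eqref{eq:lower} is thus at least $s(x)-C$. This proves the lower bound.

\emph{Almost additivity of $s$.} If $m_v(y)=m_v(y')$, then \eqref{eq:common} gives $g_v(y,y')\ge\iota_v(y)-\iota_v(y')-\log\kappa$. By rigidity and symmetry, $|\iota_v(y)-\iota_v(y')|\le C$. Hence
\[
s(x)=\iota_v(y)-\iota_u(x)+O(1)\quad\text{for every }y\text{ with }m_v(y)=m_u(x).
\]
If two words with the same evidence are cut at the same place, the corresponding parts have the same evidence. So $s$ is almost additive by Lemma~\ref{lem:facts}(i). Also $\E s=O(1)$ by \eqref{eq:Smom}.

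\emph{Growth of the variance.} Let $\beta(T)$ be the standard deviation of $s(X(1:T))$. Given the first $T$ frames of $(Z,X)$, use Lemma~\ref{lem:facts}(ii) to couple the next $T'$ frames with a stationary copy, and let $X'$ be its speech. The conditional law of $X'$ is always $P_u$, so $X'$ is independent of the first $T$ frames. Almost additivity and bounded differences give
\[
\big\|s(X(1:T+T'))-s(X(1:T))-s(X')\big\|_{L^2}\le C.
\]
Consequently
\begin{equation}\label{eq:pyth}
\big|\beta(T+T')-\sqrt{\beta(T)^2+\beta(T')^2}\big|\le C .
\end{equation}
Take $T'=T$ and sum a geometric series. This shows that $\beta_*(T)=\lim_j2^{-j/2}\beta(2^jT)$ exists and that $|\beta_*(T)-\beta(T)|\le C$. Applying \eqref{eq:pyth} to $2^jT$ and $2^jT'$ shows that $\beta_*^2$ is additive. Hence $\beta(T)=\omega\sqrt T+O(1)$ for some $\omega\ge0$.

Now $R_{uv}=\frac12\E|s|+O(1)\le\frac12\omega\sqrt T+O(1)$, which is bounded if $\omega=0$. If $\omega>0$, H\"older's inequality and $\E s^4=O(T^2)$ give
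\[
\E|s|\ge(\E s^2)^{3/2}(\E s^4)^{-1/2}\ge c\sqrt T
\]
for large $T$.
\end{proof}

\subsection*{D. Proof of Theorem~\ref{thm:finite}}

\paragraph{Part (a): different evidence laws.} There are two speakers and a finite evidence pattern whose stationary probabilities under them differ. For the given $T$, name these speakers $u$ and $v$ so that
\[
H_{Q_v}(Z|X)\le H_{Q_u}(Z|X).
\]
Let $(Z,X)\sim Q_u$, and let $Y$ be the output of any randomized converter with target $v$. Then $\delta=\Delta_{uv}$ is the divergence of the law of $(Z,Y)$ from $Q_v$. We may assume that it is finite.

Given $(X,Y)$, the content has law $Q_u(\cdot|X)$. The function $-\log Q_v(z|y)$ has bounded differences. So \eqref{eq:conc} gives
\begin{align*}
\E\,\KL\big(Q_u(\cdot|X)\,\|\,Q_v(\cdot|Y)\big)&=\E[-\log Q_v(Z|Y)]-H_{Q_u}(Z|X)\\
&\le H_{Q_v}(Z|X)-H_{Q_u}(Z|X)+C\sqrt{T\delta}\le C\sqrt{T\delta}.
\end{align*}
By Lemma~\ref{lem:facts}(iv), the expected Hamming distance between $m_u(X)$ and $m_v(Y)$ is at most $C\sqrt{T\delta}$.

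Let $N$ count the occurrences of the pattern in an evidence sequence. The Hamming bound gives
\[
|\E N(m_u(X))-\E N(m_v(Y))|\le C\sqrt{T\delta}.
\]
Since $N\circ m_v$ has bounded differences, \eqref{eq:conc} gives
\[
|\E N(m_v(Y))-\E_{Q_v}N\circ m_v|\le C\sqrt{T\delta}.
\]
But $|\E N(m_u(X))-\E_{Q_v}N\circ m_v|\ge cT$ for large $T$. Therefore $\delta\ge cT$, and $\Delta_v\ge p_U(u)\delta\ge cT$.

\paragraph{Part (a): different entropy rates.} Suppose the rates satisfy $h_v-h_u=3\eta>0$, and let $f$ be a deterministic converter from $u$ to $v$. The set $\mathcal B=\{\iota_u\le T(h_u+\eta)\}$ has at most $2^{T(h_u+\eta)}$ elements. By \eqref{eq:conc}, for large $T$ we have $P_u(\mathcal B)\ge1/2$ and
\[
P_v(f(\mathcal B))\le P_v[\iota_v<T(h_v-\eta)]+2^{-\eta T}\le2^{-cT}.
\]
The converted speech lies in $f(\mathcal B)$ with probability at least $1/2$. Data processing gives $\Delta_{uv}\ge cT/2-1$.

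\paragraph{Part (b).} The lower bound and the dichotomy are Lemma~\ref{lem:rigid} for rigid targets. They are trivial for flexible targets.

For the upper bound, use \eqref{eq:conc} to choose $n=Th+O(\sqrt{T\ln T})$ with $P_u(A_u)\ge1-T^{-2}$ for all $u$. Let $\Pi_u$ send the complement of $A_u$ to a fixed element of $A_u$. Then $L=O(1/T)$ for all tables, and Lemma~\ref{lem:clip} gives $\Delta_{uv}\le\Lambda_{uv}+C$.

For a flexible target, use the edited table and Lemma~\ref{lem:flex}. For a rigid target, use the plain table, \eqref{eq:plain} and $S\le s_{uv}(X)$. In both cases $\E_\Psi\Delta_{uv}\le R_{uv}+C$. Some choice of tables therefore has
\[
\sum_{u,v}(\Delta_{uv}-R_{uv})\le C .
\]
There are finitely many summands, and each is bounded below by the lower bound just proved. Hence each is bounded above. \qed

\end{document}
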